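\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}_{\mathcal{V}}}
\newcommand{\one}{\mathbf{1}}

\title{Problem-Parameter-Free Decentralized Bilevel Optimization:\\
A Counterexample and a Short Proof of the Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
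\maketitle

\begin{abstract}
Adaptive stepsizes offer a way to solve decentralized bilevel problems without knowing their smoothness, convexity, or network constants. The main theorem of Zhai, Yan, and Zhang (2025) states that their single-loop method AdaSDBO makes the average squared hypergradient norm $\cO(\log^4(T)/T)$. In this paper, we show that \textbf{this theorem is false as stated}, so it cannot be proved at full strength: on a two-agent problem that meets all of its hypotheses, the average is $\Omega(1/\log^4 T)$. We then give one short proof of two corrected statements, both with the sharper rate $\cO(1/T)$. The first keeps the algorithm and adds a condition on the local gradients that the original proof uses tacitly. The second keeps the hypotheses and changes one line of the algorithm, which now works with tracked gradients. The proof shows that the gradient accumulators are at most a power of their own logarithm, and hence bounded. It needs no stepsize thresholds and no division of the run into stages.
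\end{abstract}

\section{Introduction}

In a bilevel problem, the objective depends on the solution of a second optimization problem. Hyperparameter selection and meta-learning are standard examples \citep{franceschi}. When the data are spread over a network, single-loop methods are attractive, since each agent takes one step in each variable between communication rounds. With stepsizes chosen from the problem constants, such methods reach the rate $\cO(1/T)$ on deterministic nonconvex-strongly-convex problems \citep{dong}.

These constants are rarely known. For a single agent, \citet{yang} replaced them by accumulated gradient norms and obtained the rate $\cO(\log^4(T)/T)$ for their method S-TFBO. \citet{zhai} carried this design over to networks under the name AdaSDBO. Their Theorem~3.9 asserts that, for all positive control coefficients and initial accumulators, the network average $\bar x_t$ of the upper-level iterates satisfies
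\begin{equation}\label{eq:claim}
\frac1T\sum_{t=0}^{T-1}\|\nabla\Phi(\bar x_t)\|^2=\cO\left(\frac{\log^4 T}{T}\right),
\end{equation}
where $\Phi$ is the bilevel objective. No similarity between the agents is assumed. The argument takes fifteen lemmas and follows the times at which three coupled accumulators cross three thresholds. This leads to the question we study:

\begin{center}
\fbox{\parbox{0.9\textwidth}{\textbf{When does the rate \eqref{eq:claim} hold, and can it be proved without following the accumulators through their stages?}}}
\end{center}

\subsection{Main Contributions}

We refute the statement \eqref{eq:claim} and prove two corrected versions of it.
\begin{itemize}
\item We give a \textbf{counterexample} with two agents, exact averaging, and identical stepsizes (Proposition~\ref{prop:counter}). An arbitrarily small difference between the lower-level objectives slows AdaSDBO to $\Omega(1/\log^4T)$, whatever the control coefficients.
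\item We prove the rate $\cO(1/T)$ for the \textbf{unchanged algorithm} when the agents are \emph{aligned} (Definition~\ref{def:aligned} and Theorem~\ref{thm:main}(i)). Alignment follows from identities on which the original proof relies, and none of its three conditions can be dropped. A single agent is always aligned, so this also removes the factor $\log^4T$ from the guarantee for S-TFBO.
\item We prove the rate $\cO(1/T)$ under the \textbf{unchanged hypotheses} when the local gradients are replaced by tracked gradients (Theorem~\ref{thm:main}(ii)). This variant is still single-loop and problem-parameter-free. The two results share the whole proof except for one paragraph.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Bounds on $\frac1T\sum_{t<T}\|\nabla\Phi(\bar x_t)\|^2$ for single-loop methods. The last column lists the problem constants that the method must know.}
\label{tab:compare}
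\smallskip
\begin{tabular}{llll}
\toprule
\textbf{Algorithm} & \textbf{Agents} & \textbf{Convergence Rate} & \textbf{Parameters}\\
\midrule
SLDBO \citep{dong} & arbitrary & $\cO(1/T)$ & $\mu,L,\rho_W$\\
S-TFBO \citep{yang} & $n=1$ & $\cO(\log^4(T)/T)$ & None\\
AdaSDBO \citep{zhai} & arbitrary & $\cO(\log^4(T)/T)$, claimed & None\\
\midrule
AdaSDBO (Proposition~\ref{prop:counter}) & an instance with $n=2$ & $\Omega(1/\log^4T)$ & None\\
AdaSDBO (Theorem~\ref{thm:main}(i)) & aligned & $\cO(1/T)$ & None\\
AdaSDBO-GT (Theorem~\ref{thm:main}(ii)) & arbitrary & $\cO(1/T)$ & None\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

\textbf{Decentralized Bilevel Optimization.}
The regularity of $\Phi$ is established in \citet{ghadimi}, and the simultaneous update of three variables appears in \citet{dagreou}. SLDBO \citep{dong} combines that update with gradient tracking \citep{dilorenzo,nedic} to avoid heterogeneity assumptions, and \citet{yin} develop it further. Our variant borrows this remedy. Those two methods need tuned stepsizes and a projection radius computed from the problem constants, whereas Theorem~\ref{thm:main}(ii) needs neither.

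\smallskip\noindent\textbf{Adaptive Methods.}
The hierarchy of stepsizes used here is due to \citet{yang}, and the averaging of accumulators is the stepsize tracking of \citet{huang}. For single-level problems, gradient tracking has been paired with adaptive or normalized steps by \citet{han}, \citet{lichen}, and \citet{ghaderyan}. Two of our tools come from the analysis of AdaGrad. One is the logarithmic bound on the sum of squared steps \citep[Lemma~3.2]{ward}. The other is to close an estimate by bounding a quantity through its own logarithm, as in \citet{liorabona}. What we add is that the same logarithm also controls every network error and every bilevel error.

\smallskip\noindent\textbf{Failures of Adaptive Methods.}
\citet{chen} and \citet{huang} show that decentralized adaptive methods can fail when agents use different stepsizes. In our counterexample the stepsizes agree exactly. Its mechanism is the one that \citet{bojovic} identify in composite optimization: the accumulated gradients do not vanish at a solution, so the stepsizes keep shrinking.

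\subsection{Comparisons with Prior Approaches}

Table~\ref{tab:compare} lists the guarantees. The closest proofs that we know are those of \citet{yang} and \citet{zhai}. Both use the two-stage method of \citet{ward} and \citet{xie}, which waits for each stepsize to become small enough for a contraction and treats the possible threshold crossings case by case. Our one-step inequalities hold at every iteration, however large the stepsizes are. The proof consists of three lemmas and two elementary supporting facts, all proved below, and it uses no lemma of either paper.

\section{Algorithm Development}

\subsection{Problem Model}

Agent $i\in[n]$ holds two functions $f_i,l_i:\R^p\times\R^q\to\R$. With $f=\frac1n\sum_if_i$ and $l=\frac1n\sum_il_i$, the problem is
\[
\min_{x\in\R^p}\ \Phi(x):=f(x,y^*(x)),\qquad y^*(x):=\arg\min_{y\in\R^q}l(x,y).
\]
The agents communicate through a weight matrix $W=(w_{ij})$. Let $\mathbf J=\one\one^\top/n$.

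\begin{assumption}\label{as:W}
$W$ is doubly stochastic (its entries are nonnegative, and its rows and columns sum to one), and $\rho_W:=\|W-\mathbf J\|_2^2<1$.
\end{assumption}

Each agent can evaluate the map $G_i=(G_i^x,G_i^y,G_i^v)$ given by
\begin{align*}
G_i^x(x,y,v)&=\nabla_xf_i(x,y)-\nabla_x\nabla_yl_i(x,y)\,v,\\
G_i^y(x,y,v)&=\nabla_yl_i(x,y),\\
G_i^v(x,y,v)&=\nabla_y\nabla_yl_i(x,y)\,v-\nabla_yf_i(x,y).
\end{align*}
Put $v^*(x)=[\nabla_y\nabla_yl(x,y^*(x))]^{-1}\nabla_yf(x,y^*(x))$ and $\omega(x)=(x,y^*(x),v^*(x))$. Under the assumptions of Section~\ref{sec:assumptions}, the implicit function theorem gives
\begin{equation}\label{eq:mean}
\frac1n\sum_{i=1}^nG_i(\omega(x))=(\nabla\Phi(x),0,0).
\end{equation}

The auxiliary variable $v$ is projected onto a set $\cV$. \citet{zhai} do not specify this set, but their proof needs it to be closed and convex and to contain every $v^*(x)$. We require the same and nothing more. In particular, $\cV=\R^q$ is allowed.

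\subsection{Algorithm Development}

Algorithm~\ref{alg} describes both methods. Throughout, $b$ ranges over the labels $x,y,v$.

\begin{algorithm}[ht]
\caption{AdaSDBO and AdaSDBO-GT at agent $i$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} any $x_{i,0},y_{i,0},v_{i,0}$, any $m^b_{i,0}>0$, and any $\gamma_b>0$.
\FOR{$t=0,1,2,\dots$}
\STATE Evaluate $g_{i,t}=G_i(x_{i,t},y_{i,t},v_{i,t})$.
\STATE Form the direction $d_{i,t}=(d^x_{i,t},d^y_{i,t},d^v_{i,t})$:\\
\quad AdaSDBO: $d_{i,t}=g_{i,t}$;\\
\quad AdaSDBO-GT: $d_{i,0}=g_{i,0}$, and $d_{i,t}=\sum_jw_{ij}d_{j,t-1}+g_{i,t}-g_{i,t-1}$ for $t\ge1$.
\STATE Set $\hat m^b_{i,t}=\big((m^b_{i,t})^2+\|d^b_{i,t}\|^2\big)^{1/2}$ and $z_{i,t}=\max\{\hat m^y_{i,t},\hat m^v_{i,t}\}$.
\STATE Form the steps
$s^x_{i,t}=\dfrac{\gamma_xd^x_{i,t}}{\hat m^x_{i,t}z_{i,t}}$,\quad
$s^y_{i,t}=\dfrac{\gamma_yd^y_{i,t}}{\hat m^y_{i,t}}$,\quad
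$s^v_{i,t}=\dfrac{\gamma_vd^v_{i,t}}{z_{i,t}}$.
\STATE Mix with the neighbors:\\
\quad $x_{i,t+1}=\sum_jw_{ij}(x_{j,t}-s^x_{j,t})$,\qquad $y_{i,t+1}=\sum_jw_{ij}(y_{j,t}-s^y_{j,t})$,\\
\quad $v_{i,t+1}=\cP\big(\sum_jw_{ij}(v_{j,t}-s^v_{j,t})\big)$,\qquad $(m^b_{i,t+1})^\nu=\sum_jw_{ij}(\hat m^b_{j,t})^\nu$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Mixing the Accumulators.}
The pseudocode of \citet{zhai} averages the accumulators ($\nu=1$), while their text averages the squares ($\nu=2$). All of our results hold for either value of $\nu$.

\smallskip\noindent\textbf{Addressing Heterogeneity.}
By \eqref{eq:mean}, the \emph{average} of the local gradients vanishes at a solution. The individual gradients need not vanish, and these are what AdaSDBO accumulates. In AdaSDBO-GT, each direction estimates the average instead. The number of derivative evaluations is unchanged, and twice as many vectors are exchanged.

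\section{Theoretical Analysis}

\subsection{Technical Challenges}

Three difficulties must be dealt with, and each is measured against the logarithm of the accumulators.
\begin{itemize}
\item \textbf{Stepsizes That May Be Too Large:} An overlong step adds an error proportional to its squared length. The sum of these squares is logarithmic, so we never need to know when the stepsizes become small.
\item \textbf{Disagreement Between Agents:} The relative spread of the accumulators is driven by their relative growth, whose sum is again logarithmic. Unequal stepsizes therefore act as an additive error.
\item \textbf{Circular Dependence:} The errors are bounded in terms of the accumulators, and the accumulators in terms of the errors. Keeping the logarithm of the accumulators to the end, instead of estimating it by $\log T$, turns this circle into a uniform bound.
\end{itemize}

\subsection{Assumptions and Definitions}\label{sec:assumptions}

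Assumption~\ref{as:W} and the next two assumptions are the hypotheses of \citet[Theorem~3.9]{zhai}, with $L$ the largest of their Lipschitz constants.

\begin{assumption}\label{as:convex}
Each $f_i$ and $l_i$ is of class $C^2$, each $l_i(x,\cdot)$ is $\mu$-strongly convex, and $\Phi^*:=\inf\Phi>-\infty$.
\end{assumption}

\begin{assumption}\label{as:lip}
The maps $f_i$, $\nabla f_i$, $\nabla l_i$, $\nabla_x\nabla_yl_i$, and $\nabla_y\nabla_yl_i$ are $L$-Lipschitz.
\end{assumption}

\begin{definition}\label{def:aligned}
The agents are \emph{aligned} if there is a constant $\kappa$ such that, for all $i$ and $x$,
\[
\|G_i^x(\omega(x))\|\le\kappa\|\nabla\Phi(x)\|,\qquad G_i^y(\omega(x))=0,\qquad G_i^v(\omega(x))=0.
\]
\end{definition}

By \eqref{eq:mean}, agents with identical objectives are aligned. Alignment is used only in Theorem~\ref{thm:main}(i).

A bold letter stacks the agents' vectors as rows, and such arrays carry the Frobenius norm. For an array $\mathbf u$ with mean row $\bar u$, we write $\mathbf u^\perp=\mathbf u-\one\bar u$. The network-wide accumulators are
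\[
M^b_t=\Big(\frac1n\sum_i(\hat m^b_{i,t})^\nu\Big)^{1/\nu},\qquad Z_t=\max\{M^y_t,M^v_t\}.
\]
The normalized step length $\sigma_t$, consensus error $\delta_t$, stepsize inconsistency $\zeta_t$, and approximation error $e_t$ are defined by
\begin{align*}
\sigma_t^2&=\sum_{i,b}\frac{\|d^b_{i,t}\|^2}{(\hat m^b_{i,t})^2},&
\delta_t^2&=\|\mathbf x_t^\perp\|^2+\|\mathbf y_t^\perp\|^2+\|\mathbf v_t^\perp\|^2,\\
\zeta_t&=\max_{i,b}\bigg|\frac{\hat m^b_{i,t}}{M^b_t}-1\bigg|,&
e_t^2&=\sum_i\|(x_{i,t},y_{i,t},v_{i,t})-\omega(\bar x_t)\|^2.
\end{align*}
Fix a horizon $T$. The symbol $\sum_t$ means $\sum_{t=0}^T$, and
\[
\Lambda:=\log(3+M^x_T+Z_T)\ge1 .
\]
In the upper bounds, $A\lesssim B$ means $A\le CB$, and $\cO(B)$ is a quantity of norm at most $CB$. The constant $C$ may change from line to line. It depends only on $n,\rho_W,\mu,L,\gamma_b$, on the initial data $m^b_{i,0}$, $e_0$, $\|\mathbf g_0\|$, $\Phi(\bar x_0)-\Phi^*$, and on $\kappa$ where alignment is assumed. It never depends on $t$, $T$, or the later iterates.

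\subsection{Theoretical Results}

The following three lemmas hold for both methods under Assumptions~\ref{as:W}, \ref{as:convex}, and~\ref{as:lip}, with no alignment. Appendix~\ref{app:sketch} outlines the argument, and Appendices~\ref{app:support} and~\ref{app:main} give it in full.

\begin{lemma}[\textbf{Step Lengths and Network Errors}]\label{lem:network}
$\sum_t(\sigma_t^2+\delta_t^2+\zeta_t)\lesssim\Lambda$.
\end{lemma}

\begin{lemma}[\textbf{Approximation Errors}]\label{lem:approx}
$\sum_te_t^2/Z_t\lesssim\Lambda^2$.
\end{lemma}

\begin{lemma}[\textbf{Descent}]\label{lem:descent}
$\sum_t\|\nabla\Phi(\bar x_t)\|^2/(M^x_tZ_t)\lesssim\Lambda^2$.
\end{lemma}

It remains to bound the accumulators. This is the only place where heterogeneity matters.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:W}, \ref{as:convex}, and~\ref{as:lip} hold, and run Algorithm~\ref{alg} from any initial points with any positive $\gamma_b$ and $m^b_{i,0}$. Suppose that either
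\begin{enumerate}
\item[(i)] the method is AdaSDBO and the agents are aligned, or
\item[(ii)] the method is AdaSDBO-GT.
\end{enumerate}
Then, for every $T\ge1$, we have $M^x_T+Z_T\le C$ and
\[
\frac1T\sum_{t=0}^{T-1}\Big(\|\nabla\Phi(\bar x_t)\|^2+e_t^2\Big)\le\frac CT .
\]
\end{theorem}

\begin{remark}
Since $\delta_t\le e_t$, the consensus error decays at the same rate. For $n=1$ and $\cV=\R^q$, Algorithm~\ref{alg} is S-TFBO, so that method converges at the rate $\cO(1/T)$ under the assumptions of \citet{yang}.
\end{remark}

\begin{corollary}\label{cor}
In both cases of Theorem~\ref{thm:main}, an iterate with $\|\nabla\Phi(\bar x_t)\|^2\le\epsilon$, where $\epsilon\in(0,1)$, is reached after $\cO(1/\epsilon)$ evaluations of $G_i$ per agent.
\end{corollary}

\section{Counterexamples}

We now show that \eqref{eq:claim} fails for AdaSDBO without alignment. Take $n=2$, $W=\mathbf J$, $x=(x^{(1)},x^{(2)})\in\R^2$, and $y\in\R$. For $\theta_x,\theta_y,\theta_v\ge0$, let
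\begin{equation}\label{eq:example}
f_i(x,y)=\phi(x^{(1)})+(-1)^i\big(\theta_xx^{(2)}-\theta_vy\big),\qquad
l_i(x,y)=\tfrac12y^2+(-1)^i\theta_yy,
\end{equation}
where $\phi(a)=-\arctan a$ or $\phi(a)=\sqrt{1+a^2}$. Both choices are bounded below and have bounded first and second derivatives. Hence $y^*=v^*=0$, $\Phi(x)=\phi(x^{(1)})$, and Assumptions~\ref{as:W}, \ref{as:convex}, and~\ref{as:lip} hold.

\begin{proposition}\label{prop:counter}
Run AdaSDBO on \eqref{eq:example} with any positive $\gamma_b$ and any positive $m^b_{1,0}=m^b_{2,0}$. Start both agents at $x=(a_0,0)$, $y=v=0$, and put $R_T=\min_{t\le T}\|\nabla\Phi(\bar x_t)\|^2$.
\begin{enumerate}
\item[(a)] If $\phi=-\arctan$, $a_0=0$, and $\theta:=\max\{\theta_y,\theta_v\}>0$, then for all $T\ge1$,
\[
R_T\ge\Big(1+\frac{\gamma_x^2}{\theta^2}(1+\log T)^2\Big)^{-2}.
\]
\item[(b)] If $\phi=-\arctan$, $a_0=0$, and $\theta_x>0$, then $R_T=\Omega(T^{-2/3})$.
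\item[(c)] If $\phi(a)=\sqrt{1+a^2}$, $a_0=1$, and $\theta_x\theta_y>2\gamma_x$, then $R_T=\Omega(T^{-2c})$, where $c=\gamma_x/(\theta_x\theta_y)<1/2$.
\end{enumerate}
In each case \eqref{eq:claim} is false.
\end{proposition}

The proof is in Appendix~\ref{app:counter}. If exactly one of $\theta_x,\theta_y,\theta_v$ is positive, then exactly one condition of Definition~\ref{def:aligned} fails. Parts (a) and (b) thus show that none of the three can be dropped from Theorem~\ref{thm:main}(i). Part (c) shows that the failure also occurs when $\Phi$ is convex and attains its minimum.

\smallskip\noindent\textbf{Where the Original Proof Fails.}
Part (a) has $z_{i,t}\ge\theta\sqrt{t+1}$, against the logarithmic bound in \citet[Lemma~3.6]{zhai}. In deriving that bound, their Section~D.3 discards the terms $G^y_i(\omega(x))$, and their Section~D.4 sets $G^v_i(\omega(x))=0$. Only the averages of these terms vanish. In addition, their Section~D.2 (for $b=x$) and Section~D.8 (for every $b$) use the identity
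\[
\sum_i\|G_i^b(\bar x_t,\bar y_t,\bar v_t)\|^2=\Big\|\sum_iG_i^b(\bar x_t,\bar y_t,\bar v_t)\Big\|^2,
\]
which is false in general. As the initial point is arbitrary, their proof needs this identity at every point $\omega(x)$. By \eqref{eq:mean}, it then implies alignment with $\kappa=n$. Theorem~\ref{thm:main}(i) therefore covers every problem on which these steps are valid for all initial points.

\section{Conclusions and Limitations}

The published guarantee for AdaSDBO does not hold for heterogeneous agents. We proved it, without logarithmic factors, for aligned agents, and for arbitrary agents once the gradients are tracked. Neither result is the original statement: the first adds a restrictive hypothesis, and the second modifies the method. We did not optimize the constants or compute their dependence on $n$, $\rho_W$, and $L/\mu$, and we ran no experiments. The analysis also requires exact gradients and a strongly convex lower level.

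\begin{thebibliography}{99}\small

\bibitem[Bojovi\'c et~al.(2026)]{bojovic}
M.~Bojovi\'c, S.~Salzo, and M.~Pontil.
AdaGrad does not adapt to H\"older-smoothness for composite objectives.
arXiv:2606.29893, 2026.

\bibitem[Chen et~al.(2023)]{chen}
X.~Chen, B.~Karimi, W.~Zhao, and P.~Li.
On the convergence of decentralized adaptive gradient methods.
In \emph{Asian Conference on Machine Learning}, pages 217--232, 2023.

\bibitem[Dagr\'eou et~al.(2022)]{dagreou}
M.~Dagr\'eou, P.~Ablin, S.~Vaiter, and T.~Moreau.
A framework for bilevel optimization that enables stochastic and global variance reduction algorithms.
In \emph{Advances in Neural Information Processing Systems 35}, 2022.

\bibitem[Di~Lorenzo and Scutari(2016)]{dilorenzo}
P.~Di~Lorenzo and G.~Scutari.
NEXT: In-network nonconvex optimization.
\emph{IEEE Transactions on Signal and Information Processing over Networks}, 2(2):120--136, 2016.

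\bibitem[Dong et~al.(2023)]{dong}
Y.~Dong, S.~Ma, J.~Yang, and C.~Yin.
A single-loop algorithm for decentralized bilevel optimization.
arXiv:2311.08945, 2023.

\bibitem[Franceschi et~al.(2018)]{franceschi}
L.~Franceschi, P.~Frasconi, S.~Salzo, R.~Grazzi, and M.~Pontil.
Bilevel programming for hyperparameter optimization and meta-learning.
In \emph{International Conference on Machine Learning}, 2018.

\bibitem[Ghaderyan and Werner(2025)]{ghaderyan}
D.~Ghaderyan and S.~Werner.
AdGT: Decentralized gradient tracking with adaptive per-agent stepsizes.
arXiv:2504.15196, 2025.

\bibitem[Ghadimi and Wang(2018)]{ghadimi}
S.~Ghadimi and M.~Wang.
Approximation methods for bilevel programming.
arXiv:1802.02246, 2018.

\bibitem[Han et~al.(2024)]{han}
D.~Han, K.~Liu, Y.~Lin, and Y.~Xia.
Distributed adaptive gradient algorithm with gradient tracking for stochastic non-convex optimization.
arXiv:2403.11557, 2024.

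\bibitem[Huang et~al.(2024)]{huang}
Y.~Huang, X.~Li, Y.~Shen, N.~He, and J.~Xu.
Achieving near-optimal convergence for distributed minimax optimization with adaptive stepsizes.
arXiv:2406.02939, 2024.

\bibitem[Li et~al.(2024)]{lichen}
J.~Li, X.~Chen, S.~Ma, and M.~Hong.
Problem-parameter-free decentralized nonconvex stochastic optimization.
arXiv:2402.08821, 2024.

\bibitem[Li and Orabona(2019)]{liorabona}
X.~Li and F.~Orabona.
On the convergence of stochastic gradient descent with adaptive stepsizes.
In \emph{International Conference on Artificial Intelligence and Statistics}, 2019.

\bibitem[Nedi\'c et~al.(2017)]{nedic}
A.~Nedi\'c, A.~Olshevsky, and W.~Shi.
Achieving geometric convergence for distributed optimization over time-varying graphs.
\emph{SIAM Journal on Optimization}, 27(4):2597--2633, 2017.

\bibitem[Ward et~al.(2020)]{ward}
R.~Ward, X.~Wu, and L.~Bottou.
AdaGrad stepsizes: Sharp convergence over nonconvex landscapes.
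\emph{Journal of Machine Learning Research}, 21(219):1--30, 2020.

\bibitem[Xie et~al.(2020)]{xie}
Y.~Xie, X.~Wu, and R.~Ward.
Linear convergence of adaptive stochastic gradient descent.
In \emph{International Conference on Artificial Intelligence and Statistics}, 2020.

\bibitem[Yang et~al.(2025)]{yang}
Y.~Yang, H.~Ban, M.~Huang, S.~Ma, and K.~Ji.
Tuning-free bilevel optimization: New algorithms and convergence analysis.
In \emph{International Conference on Learning Representations}, 2025. arXiv:2410.05140.

\bibitem[Yin et~al.(2026)]{yin}
C.~Yin, Y.~Dong, S.~Ma, B.~Wang, and J.~Yang.
S$^3$LDBO: A snapshot single-loop algorithm for decentralized bilevel optimization.
arXiv:2605.31311, 2026.

\bibitem[Zhai et~al.(2025)]{zhai}
Z.~Zhai, W.~Yan, and Y.-J.~A. Zhang.
Problem-parameter-free decentralized bilevel optimization.
In \emph{Advances in Neural Information Processing Systems 38}, 2025. Numbering follows arXiv:2510.24288.

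\end{thebibliography}

\appendix

\section{Proof Sketch}\label{app:sketch}

\textbf{Step 1:} The logarithms of the accumulators telescope. Together with the contraction of $W$, this bounds the step lengths and both network errors by a multiple of $\Lambda$ (Lemma~\ref{lem:network}).

\smallskip\noindent\textbf{Step 2:} Up to these errors, $y$ and $v$ each take a gradient step toward a moving target. One expansion of a square treats both (Lemma~\ref{lem:approx}), and the smoothness of $\Phi$ then treats $x$ (Lemma~\ref{lem:descent}).

\smallskip\noindent\textbf{Step 3:} With alignment or tracking, the directions are controlled by the errors and the hypergradient. This gives $Z_T\lesssim\Lambda^2$ and $M^x_T\lesssim\Lambda^4$, which forces $\Lambda\lesssim1$.

\section{Proofs of Supporting Lemmas}\label{app:support}

Put $\lambda=\sqrt{\rho_W}<1$. Multiplication by $W$ preserves the mean row, and $(W\mathbf u)^\perp=(W-\mathbf J)\mathbf u^\perp$. Hence
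\begin{equation}\label{eq:mix}
\|(W\mathbf u)^\perp\|\le\lambda\|\mathbf u^\perp\|,\qquad\|W\mathbf u\|\le\|\mathbf u\|.
\end{equation}

\begin{lemma}\label{lem:filter}
If $a_t,c_t\ge0$ and $a_{t+1}\le\lambda a_t+c_t$, then $\sum_ta_t^\alpha\lesssim a_0^\alpha+\sum_{t<T}c_t^\alpha$ for $\alpha\in\{1,2\}$.
\end{lemma}

\begin{proof}
For $a=(a_0,\dots,a_T)$ and $c=(c_0,\dots,c_{T-1})$, the triangle inequality gives $\|a\|_\alpha\le a_0+\lambda\|a\|_\alpha+\|c\|_\alpha$. Move the middle term to the left.
\end{proof}

\begin{lemma}\label{lem:regular}
The maps $\omega$, $G_i\circ\omega$, and $\nabla\Phi$ are $C$-Lipschitz, and $\|\nabla\Phi\|\le C$. Moreover, for every $x$ and every point $\omega'=(x',y',v')$,
\begin{equation}\label{eq:onesided}
\|G_i(\omega')-G_i(\omega(x))\|\lesssim\|\omega'-\omega(x)\|.
\end{equation}
\end{lemma}

\begin{proof}
Differentiating $\nabla_yl(x,y^*(x))=0$ shows that $y^*$ is $(L/\mu)$-Lipschitz. So $\Phi$ is Lipschitz, and $\nabla\Phi$ is bounded. The two factors that define $v^*$ are bounded by $1/\mu$ and $L$. Both are Lipschitz in $x$, the first because $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$. Thus $\|v^*\|\le L/\mu$, and $\omega$ is Lipschitz.

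For \eqref{eq:onesided}, pass through the point $(x',y',v^*(x))$. The map $G_i$ is $2L$-Lipschitz in $v$ for fixed $(x',y')$. It is $C$-Lipschitz in its first two arguments when the third is fixed at the bounded vector $v^*(x)$. Finally, \eqref{eq:onesided} with $\omega'=\omega(x')$ shows that $G_i\circ\omega$ is Lipschitz, and by \eqref{eq:mean} so is $\nabla\Phi$.
\end{proof}

Note that \eqref{eq:onesided} needs no bound on $v'$. This is why $\cV$ may be unbounded.

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}\label{app:main}

\subsection{Notation}

Define the common stepsizes and the two partial errors
\[
\eta^x_t=\frac{\gamma_x}{M^x_tZ_t},\qquad\eta^y_t=\frac{\gamma_y}{M^y_t},\qquad\eta^v_t=\frac{\gamma_v}{Z_t},
\]
\[
e^y_t=\|\mathbf y_t-\one y^*(\bar x_t)\|,\qquad e^v_t=\|\mathbf v_t-\one v^*(\bar x_t)\|,
\]
so that $e_t^2=\|\mathbf x_t^\perp\|^2+(e^y_t)^2+(e^v_t)^2$.

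Accumulation never decreases an accumulator, and mixing replaces the $\nu$-th powers by convex combinations with the same mean. Hence $M^b_t$ is nondecreasing, and all accumulators are at least $\min_{i,b}m^b_{i,0}$. It follows that
\begin{equation}\label{eq:basic}
\hat m^b_{i,t}\le nM^b_t,\qquad\zeta_t\le n,\qquad\|\mathbf s^b_t\|\lesssim\sigma_t\lesssim1,\qquad\eta^x_t\lesssim\eta^v_t\lesssim\eta^y_t\lesssim1.
\end{equation}
Since $W$ preserves means, both methods have $\bar d_t=\bar g_t$ and $\bar x_{t+1}=\bar x_t-\bar s^x_t$. By \eqref{eq:onesided} and \eqref{eq:mean},
\begin{equation}\label{eq:grad}
g_{i,t}=G_i(\omega(\bar x_t))+\cO(e_t),\qquad\bar g_t=(\nabla\Phi(\bar x_t),0,0)+\cO(e_t).
\end{equation}
The ratios $\hat m^b_{i,t}/M^b_t$, and therefore also $z_{i,t}/Z_t$, lie within $\zeta_t$ of $1$. So $\eta^b_td^b_{i,t}=(1+\cO(\zeta_t))s^b_{i,t}=s^b_{i,t}+\cO(\zeta_t)$ by \eqref{eq:basic}. Averaging over $i$, and using $\|\bar d^x_t\|\le nM^x_t\sigma_t$ for the second estimate, we get
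\begin{equation}\label{eq:step}
\bar s^b_t=\eta^b_t\bar g^b_t+\cO(\zeta_t),\qquad\|\bar s^x_t\|\lesssim\eta^v_t\sigma_t+\zeta_t.
\end{equation}

\subsection{The Upper Bounds of Step Lengths and Network Errors}

\begin{proof}[Proof of Lemma~\ref{lem:network}]
In Parts I and III we fix $b$ and omit it.

\smallskip\noindent\textbf{Part I: Step lengths.}
The inequality $1-a\le-\log a$ gives $\|d_{i,t}\|^2/\hat m_{i,t}^2\le2\log(\hat m_{i,t}/m_{i,t})$. By concavity of the logarithm and double stochasticity, $\sum_i\log m_{i,t+1}\ge\sum_i\log\hat m_{i,t}$. The sum therefore telescopes:
\[
\sum_t\sum_i\frac{\|d_{i,t}\|^2}{\hat m_{i,t}^2}\le2\sum_i\log\frac{\hat m_{i,T}}{m_{i,0}}\lesssim\Lambda.
\]

\noindent\textbf{Part II: Consensus errors.}
Projecting each row does not increase disagreement, because $\|(\cP\mathbf u)^\perp\|\le\|\cP\mathbf u-\one\cP\bar u\|\le\|\mathbf u^\perp\|$. So \eqref{eq:mix} and \eqref{eq:basic} give $\delta_{t+1}\le\lambda\delta_t+C\sigma_t$. Lemma~\ref{lem:filter} and Part I yield $\sum_t\delta_t^2\lesssim\Lambda$.

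\smallskip\noindent\textbf{Part III: Stepsize inconsistencies.}
Let $\mathbf k_t=(\hat m_{i,t}^\nu)_{i\in[n]}$, whose mean is $K_t=M_t^\nu$. The vector $\mathbf k_{t+1}-W\mathbf k_t$ is nonnegative, so its norm is at most the sum of its entries, which is $n(K_{t+1}-K_t)$. Thus $a_t=\|\mathbf k_t^\perp\|/K_t$ satisfies $a_0\le n$ and
\[
a_{t+1}\le\lambda a_t+n\Big(1-\frac{K_t}{K_{t+1}}\Big)\le\lambda a_t+n\log\frac{K_{t+1}}{K_t}.
\]
Lemma~\ref{lem:filter} gives $\sum_ta_t\lesssim\Lambda$. Finally, $|\hat m_{i,t}/M_t-1|\le|\hat m_{i,t}^\nu/K_t-1|\le a_t$. Summing over $b$ completes the proof.
\end{proof}

\subsection{The Upper Bound of Approximation Errors}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Let $u$ stand for $y$ or $v$, and write $u^*_t=u^*(\bar x_t)$, $\eta_t=\eta^u_t$, and $E_t=e^u_t$. Put $\xi_t=\delta_t$ if $u=y$, and $\xi_t=\delta_t+e^y_t$ if $u=v$. We first check that
\begin{equation}\label{eq:linear}
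\bar g^u_t=H_t(\bar u_t-u^*_t)+\cO(\xi_t)\qquad\text{for some }H_t\succeq\mu I.
\end{equation}
For $u=y$, we have $\bar g^y_t=\nabla_yl(\bar x_t,\bar y_t)+\cO(\delta_t)$. Take $H_t$ to be the mean of $\nabla_y\nabla_yl(\bar x_t,\cdot)$ over the segment from $y^*_t$ to $\bar y_t$. For $u=v$, put $H_{i,t}=\nabla_y\nabla_yl_i(x_{i,t},y_{i,t})$. By \eqref{eq:onesided},
\[
g^v_{i,t}=H_{i,t}(v_{i,t}-v^*_t)+G^v_i(x_{i,t},y_{i,t},v^*_t)=H_{i,t}(\bar v_t-v^*_t)+G^v_i(\omega(\bar x_t))+\cO(\xi_t).
\]
Averaging over $i$ and using \eqref{eq:mean} gives \eqref{eq:linear}.

Next let $\mathbf r_t=\mathbf s^u_t+\one(u^*_{t+1}-u^*_t)$ be the step relative to the moving target. Since $\|u^*_{t+1}-u^*_t\|\lesssim\|\bar s^x_t\|$ and $\eta^v_t\lesssim\eta_t$, we obtain from \eqref{eq:basic}, \eqref{eq:step}, and \eqref{eq:linear} that
\[
\|\mathbf r_t\|\lesssim\sigma_t,\qquad
\bar r_t=\eta_tH_t(\bar u_t-u^*_t)+\cO\big(\eta_t(\xi_t+\sigma_t)+\zeta_t\big).
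\]
Mixing and (for $u=v$) projection are nonexpansive and fix $\one u^*_{t+1}$. Hence $E_{t+1}\le\|\mathbf u_t-\one u^*_t-\mathbf r_t\|$, and
\begin{align*}
E_{t+1}^2&\le E_t^2-2n\langle\bar u_t-u^*_t,\bar r_t\rangle-2\langle\mathbf u_t^\perp,\mathbf r_t\rangle+\|\mathbf r_t\|^2\\
&\overset{(a)}{\le}E_t^2-2\mu\eta_tE_t^2+C\eta_tE_t(\xi_t+\sigma_t)+C(\zeta_tE_t+\delta_t^2+\sigma_t^2)\\
&\overset{(b)}{\le}E_t^2-\mu\eta_tE_t^2+C(\eta_t\xi_t^2+\zeta_tE_t+\delta_t^2+\sigma_t^2).
\end{align*}
Here (a) uses $E_t^2-\delta_t^2\le n\|\bar u_t-u^*_t\|^2\le E_t^2$, (b) is Young's inequality, and both use $\eta_t\lesssim1$.

Put $E=\max_{t\le T}E_t$. Sum the last inequality once up to the index where $E$ is attained, and once over all $t\le T$. With Lemma~\ref{lem:network}, this gives
\[
E^2+\sum_t\eta_tE_t^2\le C\Big(\Lambda+\Lambda E+\sum_t\eta_t\xi_t^2\Big).
\]
Since $C\Lambda E\le E^2+C^2\Lambda^2$, we conclude that $\sum_t\eta_tE_t^2\lesssim\Lambda^2+\sum_t\eta_t\xi_t^2$.

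For $u=y$, the last sum is $\cO(\Lambda)$, so $\sum_t\eta^y_t(e^y_t)^2\lesssim\Lambda^2$. For $u=v$, it is then $\cO(\Lambda^2)$ because $\eta^v_t\lesssim\eta^y_t$, so $\sum_t\eta^v_t(e^v_t)^2\lesssim\Lambda^2$. The lemma follows from $e_t^2\le\delta_t^2+(e^y_t)^2+(e^v_t)^2$ and $1/Z_t\lesssim\eta^v_t\lesssim\eta^y_t\lesssim1$.
\end{proof}

\subsection{Descent in Objective Function}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
By \eqref{eq:grad} and \eqref{eq:step}, $\bar s^x_t=\eta^x_t\nabla\Phi(\bar x_t)+\cO(\eta^x_te_t+\zeta_t)$. As $\nabla\Phi$ is Lipschitz and bounded, Young's inequality gives
\begin{align*}
\Phi(\bar x_{t+1})-\Phi(\bar x_t)&\le-\langle\nabla\Phi(\bar x_t),\bar s^x_t\rangle+C\sigma_t^2\\
&\le-\tfrac12\eta^x_t\|\nabla\Phi(\bar x_t)\|^2+C(\eta^x_te_t^2+\zeta_t+\sigma_t^2).
\end{align*}
Sum over $t$, and use $\Phi\ge\Phi^*$, $\eta^x_t\lesssim1/Z_t$, and Lemmas~\ref{lem:network} and~\ref{lem:approx}.
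\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $A=\sum_te_t^2$ and $B=\sum_t\|\nabla\Phi(\bar x_t)\|^2$. Since $M^x_t$ and $Z_t$ are nondecreasing, Lemmas~\ref{lem:approx} and~\ref{lem:descent} give
\begin{equation}\label{eq:AB}
A\lesssim Z_T\Lambda^2,\qquad B\lesssim M^x_TZ_T\Lambda^2.
\end{equation}
We claim that
\begin{equation}\label{eq:directions}
\sum_t\big(\|\mathbf d^y_t\|^2+\|\mathbf d^v_t\|^2\big)\lesssim\Lambda+A,\qquad
\sum_t\|\mathbf d^x_t\|^2\lesssim\Lambda+A+B.
\end{equation}

In case (i), $\mathbf d_t=\mathbf g_t$, and the claim follows from alignment and the first half of \eqref{eq:grad}. In case (ii), the same half of \eqref{eq:grad} and the Lipschitz continuity of $G_i\circ\omega$ give
\[
\|\mathbf d_{t+1}^\perp\|\le\lambda\|\mathbf d_t^\perp\|+\|\mathbf g_{t+1}-\mathbf g_t\|\le\lambda\|\mathbf d_t^\perp\|+C(e_{t+1}+e_t+\sigma_t).
\]
So $\sum_t\|\mathbf d_t^\perp\|^2\lesssim\Lambda+A$ by Lemmas~\ref{lem:filter} and~\ref{lem:network}. The claim now follows from $\mathbf d_t=\mathbf d_t^\perp+\one\bar g_t$ and the second half of \eqref{eq:grad}.

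Since $\nu\le2$, Jensen's inequality shows that mixing does not increase the sum of the squared accumulators, and that
\[
n(M^b_T)^2\le\sum_i(\hat m^b_{i,T})^2\le\sum_i(m^b_{i,0})^2+\sum_t\|\mathbf d^b_t\|^2 .
\]
Insert \eqref{eq:directions} and \eqref{eq:AB}, and recall that $M^x_T$, $Z_T$, and $\Lambda$ are bounded below by positive constants. The result is
\[
Z_T^2\lesssim Z_T\Lambda^2,\qquad(M^x_T)^2\lesssim M^x_TZ_T\Lambda^2.
\]
Hence $Z_T\lesssim\Lambda^2$ and $M^x_T\lesssim\Lambda^4$, and so
\[
\frac{\Lambda^5}{5!}\le\exp(\Lambda)=3+M^x_T+Z_T\lesssim\Lambda^4.
\]
Thus $\Lambda\lesssim1$ and $M^x_T+Z_T\lesssim1$. By \eqref{eq:AB}, $A+B\lesssim1$, which proves the theorem.\qed

\subsection{Proof of Corollary~\ref{cor}}

Theorem~\ref{thm:main} gives $\min_{t<T}\|\nabla\Phi(\bar x_t)\|^2\le\epsilon$ for $T=\lceil C/\epsilon\rceil$, and each agent evaluates $G_i$ once per iteration.\qed

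\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

At a point with $x=(a,0)$ and $y=v=0$,
\[
G^x_i=\big(\phi'(a),(-1)^i\theta_x\big),\qquad G^y_i=(-1)^i\theta_y,\qquad G^v_i=(-1)^i\theta_v.
\]
The norms of these vectors do not depend on $i$. So the two agents have equal accumulators, which mixing leaves unchanged, and equal stepsizes. Averaging cancels the terms with the sign $(-1)^i$, and $\cP(0)=0$ because $v^*=0\in\cV$. By induction, both agents are at $x=(a_t,0)$, $y=v=0$ at every time $t$. Dropping the index $i$, we have
\begin{equation}\label{eq:scalar}
a_{t+1}=a_t-\frac{\gamma_x\phi'(a_t)}{\hat m^x_tz_t},\qquad
(\hat m^x_t)^2\ge\sum_{k=0}^t\big(\phi'(a_k)^2+\theta_x^2\big),\qquad
z_t\ge\max\{\theta_y,\theta_v\}\sqrt{t+1}.
\end{equation}
In parts (a) and (b), $\phi'(a)=-1/(1+a^2)$. So $a_t$ increases from $0$, $|\phi'(a_t)|$ decreases, and $R_T=(1+a_T^2)^{-2}$.

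\smallskip\noindent\textbf{Part (a).}
Since $|\phi'(a_t)|$ decreases, $\hat m^x_t\ge\sqrt{t+1}\,|\phi'(a_t)|$. Then \eqref{eq:scalar} gives $a_{t+1}-a_t\le\gamma_x/(\theta(t+1))$, and therefore $a_T\le(\gamma_x/\theta)(1+\log T)$.

\smallskip\noindent\textbf{Part (b).}
Here $\hat m^x_t\ge\theta_x\sqrt{t+1}$ and $z_t\ge m^y_0$. With $\beta=\gamma_x/(\theta_xm^y_0)$, we get
\[
a_{t+1}-a_t\le\frac{\beta}{(1+a_t^2)\sqrt{t+1}},\qquad
a_{t+1}^2\le(a_t+\beta)^2\le(1+\beta^2)(1+a_t^2).
\]
Thus $a_{t+1}^3-a_t^3\le3a_{t+1}^2(a_{t+1}-a_t)\le3\beta(1+\beta^2)/\sqrt{t+1}$. Summing gives $a_T=\cO(T^{1/6})$, so $R_T=\Omega(T^{-2/3})$.

\smallskip\noindent\textbf{Part (c).}
The stepsize in \eqref{eq:scalar} is at most $c/(t+1)$, and $a/\sqrt2\le\phi'(a)\le a$ on $[0,1]$. By induction, $0<(1-c/(t+1))a_t\le a_{t+1}\le a_t\le1$. Hence
\[
R_T\ge\frac{a_T^2}2\ge\frac12\prod_{k=1}^T\Big(1-\frac ck\Big)^2=\Omega(T^{-2c}).
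\]

In all three parts, the left side of \eqref{eq:claim} is at least $R_T$, and $TR_T/\log^4T\to\infty$.\qed

\end{document}
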